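# When Does Calibration Survive Selection? An Exact Criterion for ML-based Allocation of Correlated Wireless Resources

Claude

*Autonomous unpublished manuscript*

**Abstract—** A user who transmits on the first resource whose calibrated outage score is at most $q$ expects an outage probability (OP) of at most $q$. This guarantee is known for independently fading resources. We determine exactly when it extends to correlated Rayleigh fading. Let $a_n$ be the largest mean absolute correlation within a group of $n$ resources, and let $K=\limsup a_n\log n$. If $K=0$, the worst-case OP over calibrated predictors and unlimited resource pools is $(1+o(1))q$ as $q\to0$. If $0<K<\infty$, it is of order $q$, with a factor strictly greater than one. If $K=\infty$, then at every threshold there are perfectly calibrated predictors that offer arbitrarily little gain over blind selection. No ordering, stationarity or separability of the correlation across resources is assumed. The proof rests on a new bound on the probability that a Gaussian family misses a collection of arbitrary measurable sets. This bound also gives a necessary and sufficient covariance condition for a Gaussian sequence to obey the second Borel–Cantelli lemma.

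## I. Introduction

Suppose a neural network reports that a channel will fail with probability $10^{-5}$, and its reliability diagram is flawless. Should a scheduler believe the report if it has just rejected a thousand other channels?

The difficulty is that the rejections are themselves data. Calibration describes a resource examined in isolation, whereas the scheduler uses a resource only after the earlier ones have looked poor. Under independent fading this makes no difference. Raina *et al.* [1] showed that the OP with unlimited resources then equals the mean score of an accepted resource. They deduced a convenient design rule: set the classification threshold equal to the target OP.

Subcarriers, beams and antenna ports, however, share scatterers. Rejecting many of them may reveal a common fade that a per-resource predictor cannot see. We show that the first-order effect of this information can be nothing, a constant factor, or the loss of the entire guarantee. One number, computed from the equal-time correlation matrix, decides which.

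### A. Related Work

*1) ML-based resource allocation:* The greedy allocation model is due to Simmons *et al.* [2], and its calibration theory to [1]. Both assume independent resources, as does the bulk-allocation extension [3]. Conformal prediction provides a different, coverage-based form of reliability for wireless systems [4].

*2) Calibration after selection:* That selection can bias probability estimates is well known [5], [6]. Somani *et al.* [7] express the bias of a given score and selector as a conditional covariance, and correct it by recalibrating on the selected items. Our question is which channels make such a correction unnecessary for every calibrated predictor.

*3) Rare events of Gaussian sequences:* The scale $1/\log n$ comes from extreme-value theory. Berman [8] showed that stationary correlations of size $o(1/\log n)$ do not affect the limiting law of the maximum. Mittal and Ylvisaker [9] found different limits at and beyond that scale. Pathak and Qualls [10] proved a zero–one law for high exceedances under $O(1/\log t)$ decay. Recent work treats extremes of vector-valued and transformed Gaussian processes [11], [12]. Beśka and Ciesielski [13] proved a Borel–Cantelli lemma for Gaussian sequences satisfying $\sup_i\sum_j|\rho_{ij}|<\infty$. A learned predictor can have an arbitrary acceptance set, so we need estimates that are uniform over measurable sets. To our knowledge, no necessary and sufficient condition was known in that generality.

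### B. Contributions

1. We characterize the correlation structures for which the rule of [1] is asymptotically exact, and those for which it holds up to a constant.
2. We show that there is no intermediate regime. If the worst-case OP tends to zero with $q$ at all, it is $O(q)$.
3. We characterize the Gaussian sequences that satisfy the second Borel–Cantelli lemma for all Borel sets.
4. We show that Clarke's spatial model preserves the rule, whereas an arbitrarily weak common fading component can defeat even the Bayes predictor.

Section II sets up the model and Section III states the theorems. Section IV presents the two main tools, Section V gives examples, and Section VI concludes. The proofs are in the Appendix.

## II. System Model

### A. Channel Model

Resource $j\in\mathbb N$ has channel state $h_j(t)$. Its *history* $X_j$ consists of the samples at times $-k+1,\dots,0$, and its *future* consists of those at times $1,\dots,l$. Together they form its *window*, a real vector of dimension $d=2(k+l)$. For fixed $\mathtt{SNR},\gamma_{th}>0$, the outage event is

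$$O_j=\Big\{\sum_{t=1}^{l}\log_2\big(1+\mathtt{SNR}\,|h_j(t)|^2\big)<\gamma_{th}\Big\}.$$

Let $\rho_{ij}$ be the canonical correlation of windows $i$ and $j$, that is, the largest correlation between real linear functionals of them. We assume the following.

- **(A1)** The states are jointly circularly symmetric complex Gaussian, have unit variance, and are jointly stationary in $t$.
- **(A2)** All windows have the same nonsingular law, under which history and future are not independent.
- **(A3)** There are no near-duplicate resources: $\rho_*=\sup_{i\ne j}\rho_{ij}<1$.

Write $P=\mathbb P[O_j]$ and $R_{ij}=\mathbb E[h_i(0)\overline{h_j(0)}]$. The *correlation index* is

$$K=\limsup_{n\to\infty}\ \sup_{|T|=n}\ \frac{\log n}{n^2}\sum_{i,j\in T}|R_{ij}|. \tag{1}$$

Logarithms without a subscript are natural.

### B. ML-based Outage Prediction

A predictor is a measurable function $Q$ from histories to $[0,1]$. It is *perfectly calibrated* if $\mathbb P[O_j\mid Q(X_j)]=Q(X_j)$. At threshold $q$, resource $j$ is accepted on the event $A_j=\{Q(X_j)\le q\}$. Put

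$$p=\mathbb P[A_j],\qquad \bar q=\mathbb P[O_j\mid A_j],$$

and disregard the trivial case $p=0$. Calibration gives $\bar q=\mathbb E[Q\mid Q\le q]\le q$.

### C. Greedy Resource Allocation

A *pool* $\mathcal R$ is an ordered list of distinct resources, which we relabel $1,2,\dots$. The user takes the first accepted resource, or the last one if none is accepted. The probability of accepting a resource and then suffering an outage is

$$P_{\rm acc}=\sum_{j\in\mathcal R}\mathbb P\big[A_1^c\cap\dots\cap A_{j-1}^c\cap A_j\cap O_j\big]. \tag{2}$$

The system OP $P_{|\mathcal R|}$ lies between $P_{\rm acc}$ and $P_{\rm acc}+\mathbb P[\text{no acceptance}]$.

Let $W(q)$ be the supremum of $P_{\rm acc}$ over all finite pools and perfectly calibrated predictors. The channel law stays fixed as $q$ varies. For independent resources, $P_{\rm acc}=\bar q\,(1-(1-p)^{|\mathcal R|})\le q$.

## III. On the Impact of Correlation

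**Theorem 1.** *Assume (A1)–(A3).*

*(a) If $K=0$, then $\lim_{q\to0}W(q)/q=1$.*

*(b) If $0<K<\infty$, then*
$$1<\liminf_{q\to0}\frac{W(q)}q\le\limsup_{q\to0}\frac{W(q)}q<\infty .$$

*(c) If $K=\infty$, then $W(q)\ge P$ for every $q\in(0,P)$.*

*Moreover, if $K<\infty$, every predictor and pool satisfy*
$$P_{|\mathcal R|}\le C\bar q+C'(|\mathcal R|p)^{-10}, \tag{3}$$
*where $C,C'$ depend only on the channel law and the outage event. If $K=0$, then $C$ may be replaced by $1+o(1)$ as $\bar q\to0$, uniformly over predictors and pools.*

*Proof:* See Appendices C and D for the upper bounds and Appendix E for the lower bounds. ∎

The cases are exhaustive and their conclusions are mutually exclusive, so each implication is an equivalence. In case (a), a designer with enough resources can calibrate on a single resource and, to first order, ignore the correlation. In case (b), a fixed back-off of the threshold is necessary and sufficient. In case (c), no positive threshold certifies any improvement on blind selection.

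The same index answers a basic question about Gaussian sequences.

**Theorem 2.** *Let $Y_1,Y_2,\dots$ be jointly Gaussian nonconstant vectors of bounded dimension, with canonical correlations $\rho_{ij}$. The following are equivalent.*

1. *$\displaystyle\sup_{|T|=n}\frac1{n^2}\sum_{i,j\in T}\rho_{ij}=O(1/\log n)$.*
2. *For all Borel sets $E_j$ with $\sum_j\mathbb P[Y_j\in E_j]=\infty$, almost surely $Y_j\in E_j$ for infinitely many $j$.*

*Proof:* See Appendix F. ∎

Theorem 2 does not use (A1)–(A3). For comparison, the hypothesis of [13] forces the average in condition 1 to be $O(1/n)$.

## IV. Methodology

Consider any jointly Gaussian family of vectors of dimension at most $d$. Let $H_j$ be the span of the centered coordinates of the $j$th vector, with covariance as inner product, and let $\Pi_j$ be the orthogonal projection onto $H_j$. Then $\rho_{ij}=\|\Pi_i\Pi_j\|$. In a finite subfamily, observing the $j$th vector amounts to observing $\Pi_jZ$ for one standard Gaussian vector $Z$. Define

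$$\varphi(s)=\sup_{|v|=1}\ \sup_{|T|=s}\ \min_{j\in T}|\Pi_jv|^2,\qquad \kappa_\infty=\limsup_{s\to\infty}\varphi(s)\log s .$$

Thus $\varphi(s)$ measures how visible one common factor can be in $s$ resources at once. Since $\varphi\le1$, we have $\kappa_\infty<\infty$ exactly when, for some $\kappa\ge1$,

$$\varphi(s)\le\kappa/\log(es)\quad\text{for all }s. \tag{4}$$

The first tool relates common factors to pairwise correlations.

**Lemma 1.** *Let $K_\rho$ be (1) with $\rho_{ij}$ in place of $|R_{ij}|$. For a set $T$ of size $n$, let $\zeta=\rho_{ij}\log n$, where $(i,j)$ is uniform on $T^2$.*

*(i) $\kappa_\infty\le K_\rho\le C_d(\kappa_\infty+\sqrt{\kappa_\infty})$.*

*(ii) Under (4), for every $i$ and $r>0$, at most $de^{d\kappa/r^2}$ indices $j$ have $\rho_{ij}\ge r$. For nonempty finite $T,U$,*
$$\sum_{i\in T,\,j\in U}\rho_{ij}^2\le \frac{C_{\kappa,d}\,|T||U|}{\log(e|T|)\log(e|U|)}. \tag{5}$$

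*(iii) If $\kappa_\infty=0$, then as $n\to\infty$, uniformly in $T$, we have $\mathbb E\zeta^2\to0$ and, for every fixed $c>0$,*
$$\mathbb E\big[(e^{c\zeta}-1)\mathbf 1\{\rho_{ij}\le1/(4c)\}\big]\to0. \tag{6}$$

*(iv) Under (A1)–(A2), $K$ and the values of $\kappa_\infty$ for the windows and for the samples $h_j(0)$ are all zero, all positive and finite, or all infinite.*

*Proof:* See Appendix A. ∎

The second tool is the central estimate.

**Lemma 2.** *Suppose a finite family satisfies (4). Let $A_j$ be any event determined by $\Pi_jZ$, and put $m=\sum_j\mathbb P[A_j]>0$. Then*
$$\mathbb P[\text{no }A_j\text{ occurs}]\le C_{\kappa,d}\,m^{-10}.$$

*Proof:* See Appendix B. ∎

The constant does not depend on the number of events or on their shapes. The Gaussian Hölder inequality [14] gives the bound $e^{-m/\lambda}$ with $\lambda=\|\sum_j\Pi_j\|$. That is insufficient here, since (4) allows $\lambda$ to be of order $n/\log n$ for $n$ events.

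To prove Lemma 2, we reveal $Z$ gradually and track the conditional probabilities of the events. A counting argument shows that the events which become likely rarely share a strong common factor. As long as they do not, a supermartingale prevents all the conditional probabilities from collapsing together.

The use of Itô's formula follows martingale proofs of hypercontractivity and Brascamp–Lieb inequalities [15], [16]. Lemma 1 uses the common-neighbor count behind dependent random choice [17]. We also use two published facts.

- **Šidák's inequality [18].** Centered jointly Gaussian variables $\xi_i$ satisfy $\mathbb P[\bigcap_i\{|\xi_i|<u_i\}]\ge\prod_i\mathbb P[|\xi_i|<u_i]$.
- **Maximal correlation [19].** The absolute correlation between square-integrable functions of two jointly Gaussian vectors is at most their canonical correlation.

## V. Results for Standard Channel Models

### A. Regularly Spaced Resources

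Suppose $|R_{ij}|=r(|i-j|)$, and put $\beta=\limsup_s r(s)\log s$. Each distance occurs at most twice in a row of the sum in (1), so $K\le2\beta$. If $r$ is nonincreasing, consecutive resources give $K\ge\beta$.

For Clarke's model, take
$$\mathbb E\big[h_i(t)\overline{h_j(t')}\big]=J_0(2\pi\Delta(i-j))\,J_0(\nu(t-t')),$$
with port spacing $\Delta>0$, $\nu>0$ and $J_0(\nu)\ne0$. Then $\rho_{ij}=|R_{ij}|$ and (A1)–(A3) hold. Since $r(s)=O(s^{-1/2})$, case (a) applies at every spacing, although the correlations are not summable. Replacing the spatial factor by $1/\log(e+|i-j|)$, a covariance by Pólya's criterion, gives case (b).

### B. A Common Fading Component

Failure does not require a contrived predictor. Take $k=l=1$ and
$$h_j(t)=\sqrt c\,a(t)+\sqrt{1-c}\,b_j(t),\qquad 0<c<1 .$$
Here $a$ is a stationary unit-power Rayleigh process with nonzero lag-one correlation. The $b_j(t)$ are i.i.d. $\mathcal{CN}(0,1)$ and independent of $a$. Then $K=\infty$.

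The Bayes predictor $\mathbb P[O_j\mid h_j(0)]$ is calibrated and tends to zero as $|h_j(0)|\to\infty$. Given $a(0)$, acceptances are independent trials with positive success probability. An unlimited scan therefore stops at some index $J$, whatever the threshold $q>0$.

The variables $b_j(1)$ are independent of $(J,a)$, so $h_J(1)$ is $\mathcal{CN}(0,1)$. The reported score is at most $q$, but the OP is exactly $P$.

## VI. Conclusion

For correlated Rayleigh resources, per-resource calibration gives a system-level guarantee exactly when the mean correlation within every group of $n$ resources is $O(1/\log n)$. The guarantee has no first-order loss exactly when this mean is $o(1/\log n)$.

Our constants are large and channel dependent, and we give no convergence rate in Theorem 1(a). Finding numerical back-offs for finite systems, including the optimal factor in case (b), remains open.

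## Appendix

The value of $C$ may change from line to line.

### A. Proof of Lemma 1

Choose unit vectors $u_j\in H_j$ with $\langle u_j,v\rangle=|\Pi_jv|$. For unit $v$ and $|T|=n$,
$$n^2\min_{T}|\Pi_jv|^2\le\Big|\sum_Tu_j\Big|^2\le\sum_{T^2}\rho_{ij}.$$
Hence $\kappa_\infty\le K_\rho$.

We next bound the tail of $\zeta$. Let $n\ge2$, $\theta^2=\varphi(\lceil\sqrt n\rceil)$ and $\varepsilon_n=\theta^2\log n$, so that $\limsup\varepsilon_n\le2\kappa_\infty$. Choose an orthonormal basis of each $H_j$, $j\in T$, padded with zeros to length $d$. Draw $e_0,\dots,e_s$ independently and uniformly from these $dn$ vectors. By the definition of $\theta$, every fixed $y$ satisfies
$$\mathbb P[|\langle e_0,y\rangle|>\theta|y|]\le n^{-1/2}.$$

Put $y_a=e_1+\dots+e_a$. Except with probability $sn^{-1/2}$, we have $|\langle e_{a+1},y_a\rangle|\le\theta|y_a|$ for $1\le a<s$, and $|\langle e_0,y_s\rangle|\le\theta|y_s|$. In that case $|y_{a+1}|^2\le(|y_a|+\theta)^2+1$, and induction gives $|y_s|\le\sqrt s+s\theta$. Thus $|\langle e_0,y_s\rangle|\le st$, where $t=\theta^2+\theta/\sqrt s$.

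Conditioning on $e_0$ and applying Jensen's inequality gives, for either sign,
$$\mathbb P[\pm\langle e_0,e_1\rangle>t]^s\le\mathbb P[\pm\langle e_0,e_a\rangle>t\text{ for }1\le a\le s]\le sn^{-1/2}.$$
So $\mathbb P[|\langle e_0,e_1\rangle|>t]\le3n^{-1/(2s)}$. Also, $\rho_{ij}$ is at most $d$ times the largest absolute inner product between the two bases. Taking $s=\lfloor(\log n)/(2z)\rfloor$ gives
$$\mathbb P\big[\zeta>d(\varepsilon_n+2\sqrt{\varepsilon_nz})\big]\le3d^2e^{-z},\qquad 0<z\le\tfrac12\log n. \tag{7}$$

Integrating, and using $\zeta\le\log n$ beyond the range of (7), we obtain
$$\mathbb E\zeta^2\le C_d(\varepsilon_n+\varepsilon_n^2)+3d^2n^{-1/2}\log^2n. \tag{8}$$
This proves (i) and the first part of (iii). The same integration proves (6). There the integrand is at most $n^{1/4}$, so the part beyond the range of (7) contributes $O(n^{-1/4})$.

For (ii), $\rho_{ij}\ge r$ implies $|\Pi_je|^2\ge r^2/d$ for some basis vector $e$ of $H_i$, and (4) bounds the number of such $j$. Put $\Sigma_T=\sum_T\Pi_j$. Then
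$$\sum_{T\times U}\rho_{ij}^2\le\operatorname{tr}(\Sigma_T\Sigma_U)\le\|\Sigma_T\|_F\|\Sigma_U\|_F,\qquad \|\Sigma_T\|_F^2\le d\sum_{T^2}\rho_{ij}^2,$$
and (8) gives (5).

For (iv), let $\varphi_0$ be the function $\varphi$ of the samples at one time. By stationarity it does not depend on that time. The canonical correlations of these samples are $|R_{ij}|$, so (i) compares their $\kappa_\infty$ with $K$.

Let $\Pi_{j,t}$ be the projection for $h_j(t)$. All windows have the same Gram matrix, so $|\Pi_jv|^2\le C\max_t|\Pi_{j,t}v|^2$ uniformly in $j$, with $t$ ranging over the window. Pigeonholing the maximizing time gives $\varphi((k+l)s)\le C\varphi_0(s)$. Since $\varphi_0\le\varphi$ and $\varphi$ is nonincreasing, (iv) follows. ∎

### B. Proof of Lemma 2

**1) Martingales.** We may assume $0<p_j=\mathbb P[A_j]<1$. Let $Z_t$ be a Brownian motion with $Z_1=Z$ and filtration $\mathcal F_t$, and put $M_j(t)=\mathbb P[A_j\mid\mathcal F_t]$. These martingales are continuous on $[0,1]$. On $[0,1)$ they are positive and satisfy $dM_j=\langle g_j,dZ_t\rangle$ with $g_j\in H_j$.

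Write $\lambda(S)=\|\sum_S\Pi_j\|$. The block Gram matrix gives
$$\lambda(S)\le1+(|S|-1)\max_{i\ne j\in S}\rho_{ij}. \tag{9}$$
For $c=1/\lambda(S)$, the relative drift of $\prod_SM_j^c$ is
$$\tfrac12\Big(c^2\Big|\sum_Sg_j/M_j\Big|^2-c\sum_S|g_j/M_j|^2\Big)\le0 .$$
Hence this product is a supermartingale. In particular, we recover the known inequality [14]
$$\mathbb P\Big[\bigcap_SA_j\Big]\le\prod_Sp_j^{1/\lambda(S)}. \tag{10}$$

**2) Reductions.** Fix $\eta=1/400$. By Lemma 1(ii), the graph joining distinct $i,j$ with $\rho_{ij}>\eta/1000$ has bounded degree. Color it properly with boundedly many colors and retain the class with the largest total probability. This changes $m$ by a bounded factor.

We may therefore assume $\rho_{ij}\le\eta/1000$ for $i\neq j$. We may also assume that $m$ exceeds any required constant depending on $\kappa$ and $d$. Put
$$L_j=\log(m/p_j)\ge\log m,\qquad L(S)=\sum_SL_j,\qquad\delta_j=\frac{128\kappa}{\eta^2L_j}.$$
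Note that $\sum_je^{-L_j}=1$.

For a unit vector $v$, let $J_x(v)=\{j:|\Pi_jv|^2\ge x\kappa/L_j\}$. List this set in increasing order of $L_j$. By (4), its $s$th member satisfies
$$L_j\ge x\log(es). \tag{11}$$

**3) Witnesses.** Call $S$ a *witness* if $1+\eta\le\lambda(S)\le1+3\eta$ and some top unit eigenvector $v$ of $\sum_S\Pi_j$ has $|\Pi_jv|^2\ge\delta_j$ for all $j\in S$. By (9), $\lambda(S)\ge1+\eta$ forces $|S|>1000$. Set $x=384/\eta^3$, so that $x\kappa/L_j=3\delta_j/\eta$.

*Claim: if $U\subset J_x(v)$ and $\sum_U|\Pi_jv|^2\ge2$, then $U$ contains a witness.*

Shrink $U$ until the sum lies in $[2,3]$. Then $\sum_U\delta_j\le\eta$ and $\lambda(U)\ge2$. Choose an inclusion-minimal $S\subset U$ with $\lambda(S)\ge1+\eta+\sum_S\delta_j$, and let $v'$ be a top unit eigenvector for $S$. For $j\in S$, minimality gives
$$\lambda(S)-|\Pi_jv'|^2\le\lambda(S\setminus\{j\})<1+\eta+\sum_{i\in S\setminus\{j\}}\delta_i\le\lambda(S)-\delta_j .$$
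So $|\Pi_jv'|^2>\delta_j$. For some $j$ we have $|\Pi_jv'|^2\le\lambda(S)/1000$, and the same chain gives $0.999\lambda(S)<1+2\eta$. Hence $\lambda(S)\le1+3\eta$, proving the claim.

**4) Counting witnesses.** We show that
$$\sum_{S\text{ witness}}e^{-(1+\eta-1/32)L(S)}\le e^3. \tag{12}$$

Fix a witness $S$ with eigenvector $v$, and put $w_j=\Pi_jv$. Split $S$ uniformly at random into $S_0$ and $S_1$. The vector $y=\sum_{S_0}w_i$ has $|y|\le\lambda(S)\le2$. For $j\in S$,
$$\Big\langle w_j,\sum_{i\in S\setminus\{j\}}w_i\Big\rangle=(\lambda(S)-1)|w_j|^2\ge\eta|w_j|^2 .$$
By symmetry of the split, with probability at least $1/4$ we have both $j\in S_1$ and $\langle w_j,y\rangle\ge\eta|w_j|^2/2$.

Fix a split for which the set $S_2$ of these indices has $L(S_2)\ge L(S)/4$. Then $y\ne0$, and $\hat y=y/|y|$ satisfies $|\Pi_j\hat y|\ge\eta\sqrt{\delta_j}/4$ on $S_2$.

Let $u$ be uniform on the unit sphere of $\sum_{S_0}H_i$. Its law depends only on $S_0$. By the volume bound for nets, the cap $\{\langle u,\hat y\rangle\ge1/2\}$ has probability at least $3^{-d|S_0|}$.

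The isometry $u\mapsto u'=2\langle u,\hat y\rangle\hat y-u$ preserves the cap, and on the cap $|\Pi_ju|+|\Pi_ju'|\ge|\Pi_j\hat y|$. Conditionally on the cap, each $j\in S_2$ therefore satisfies
$$|\Pi_ju|^2\ge\eta^2\delta_j/64=2\kappa/L_j$$
with probability at least $1/2$. Jensen's inequality yields
$$3^{d|S_0|}\,\mathbb E_u\,e^{L(S_1\cap J_2(u))/4}\ge e^{L(S)/32}.$$

Consequently the sum in (12) is at most
$$\sum_{S_0\ne\emptyset}3^{d|S_0|}e^{-(1+\eta)L(S_0)}\ \mathbb E_u\sum_{S_1}e^{-(1+\eta)L(S_1)+L(S_1\cap J_2(u))/4},$$
where both sums now range over subsets of the whole family. By (11) and $\prod(1+z_j)\le e^{\sum z_j}$, the inner sum is at most
$$\exp\Big(1+\sum_{s\ge1}(es)^{-3/2}\Big)\le e^2.$$
The remaining outer sum is at most $\exp(3^dm^{-\eta})\le e$. This proves (12).

**5) Witnesses are rarely active.** Call $j$ *active* at time $t$ if $M_j(t)\ge me^{-\eta L_j}$. Apply the maximal inequality to the supermartingale of Step 1. The probability that all members of a given witness $S$ are ever simultaneously active is at most
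$$e^{-(1-\eta)L(S)/(1+3\eta)}\le e^{-0.99L(S)}.$$
Now $0.99-(1+\eta-1/32)>0.01$ and $L(S)\ge1000\log m$. By (12),
$$\mathbb P[\text{some witness is ever entirely active}]\le e^3m^{-10}. \tag{13}$$

**6) The potential.** Let $a=672x\kappa$, and take $m$ large enough that $a/L_j\le1$. Define
$$\psi_j(z)=z^{1+a/L_j}+z^2,\qquad\Psi_t=\sum_j\psi_j(M_j(t)).$$
Since $\log(1/p_j)\le L_j$, we have $\Psi_0\ge me^{-a}>\sqrt m$.

On $(0,1]$ we have $\psi_j'\le4z^{a/L_j}$ and $\psi_j''\ge\max\{2,(a/L_j)z^{a/L_j-1}\}$. Thus
$$\omega_j:=\frac{\psi_j'(M_j)^2}{\psi_j''(M_j)}\le\min\Big\{8,\ \frac{16L_j}{a}M_j^{1+a/L_j}\Big\}. \tag{14}$$

Let $\tau$ be the first time that $\Psi_t\le\sqrt m$ or some witness is entirely active. For $t<\min\{\tau,1\}$ and a unit vector $v$, split $\sum_j\omega_j|\Pi_jv|^2$ into four parts.

- Indices outside $J_x(v)$ contribute at most $16x\kappa\Psi_t/a=\Psi_t/42$.
- Active indices in $J_x(v)$ contribute at most $16$, by Step 3.
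- By (11), at most $m^{1/4}$ indices in $J_x(v)$ have $L_j\le(2/\eta)\log m$. They contribute at most $8m^{1/4}$.
- Every remaining index is inactive and has $M_j\le e^{-\eta L_j/2}$. Then (14) gives $\omega_j\le e^{-\eta L_j/4}$, and by (11) these indices contribute at most $1$.

Since $\Psi_t>\sqrt m$ and $m$ is large, $\|\sum_j\omega_j\Pi_j\|\le\Psi_t/21$. By Cauchy–Schwarz,
$$\Big|\sum_j\psi_j'g_j\Big|^2\le\frac{\Psi_t}{21}\sum_j\psi_j''|g_j|^2 .$$
The drift of $\Psi_t^{-20}$ is therefore
$$-10\Psi_t^{-21}\sum_j\psi_j''|g_j|^2+210\Psi_t^{-22}\Big|\sum_j\psi_j'g_j\Big|^2\le0 .$$
So $\Psi_{t\wedge\tau}^{-20}$ is a bounded supermartingale, and
$$\mathbb P[\tau<1,\ \Psi_\tau=\sqrt m]\le e^{20a}m^{-10}.$$
If no $A_j$ occurs, then $\Psi_1=0$ and hence $\tau<1$. Adding (13) completes the proof. ∎

### C. Proof of Theorem 1: The Linear Upper Bound

Assume $K<\infty$. By Lemma 1(iv), the windows satisfy (4). Lemma 2 gives the second term of (3), so it remains to prove $P_{\rm acc}\le C\bar q$. We may assume that $\bar q$ is small. We may also lengthen the pool, since this only increases (2). Put
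$$L=\log(1/p),\qquad\Lambda=\log(1/\bar q),\qquad G=12(L+\Lambda).$$

**1) Reliable acceptance is rare.** Given the whitened history $z$, the future is Gaussian with mean linear in $z$ and a fixed nonsingular covariance. The outage region contains a ball around zero, so $\mathbb P[O_j\mid z]\ge ce^{-C|z|^2}$.

A standard Gaussian vector of dimension at most $d$ has squared norm above $s$ with probability at most $2^{d/2}e^{-s/4}$. Thus at least half the probability of $A_j$ lies in $\{|z|^2\le4(L+d)\}$, which gives $\Lambda\le C(L+1)$. As $\bar q\to0$, we conclude that
$$L\to\infty,\qquad G\le CL,\qquad\mathbb P[|\Pi_jZ|^2>G]\le C(\bar qp)^3=o(p). \tag{15}$$
Write $A_j'=A_j\cap\{|\Pi_jZ|^2\le G\}$.

**2) Exceptional resources.** Let $T_b$ be the first $\lceil e^b/p\rceil$ resources. Consider $b_0\le b<\Lambda$, where $b_0$ is a sufficiently large constant, and put $r=b/(4G)<1/2$.

Let $U$ consist of those $j\in T_{2b}\setminus T_b$ for which $\rho_{ij}>r$ for more than half of the $i\in T_b$. If $U\ne\emptyset$, then (5) and (15) give
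$$\log(e|U|)\le\frac{C}{r^2L}\le\frac{CL}{b^2}\le\frac L2 .$$
Each term of (2) is at most $\bar qp$. Hence $U$ contributes at most $\bar q\sqrt p$.

**3) The other resources.** Fix $j\in T_{2b}\setminus(T_b\cup U)$ and condition on $\Pi_jZ=w$, where $|w|^2\le G$. This determines whether $A_j\cap O_j$ occurs. Retain only those $i\in T_b$ with $\rho_{ij}\le r$.

Conditionally, $\Pi_iZ$ has mean of norm at most $r\sqrt G$ and covariance between $(1-r^2)I$ and $I$ on $H_i$. On the ball of radius $\sqrt G$, its density relative to the standard Gaussian is at least
$$e^{-rG/(1-r)}\ge e^{-b/2}.$$
Since $\mathbb P[A_i']\ge p/2$, the conditional probabilities of the retained $A_i$ sum to at least $e^{b/2}/4$.

Under the conditioning, $A_i$ is determined by the projection $\Pi_i'$ of $(I-\Pi_j)Z$ onto $(I-\Pi_j)H_i$. For $v\perp H_j$, we have $|\Pi_i'v|^2\le|\Pi_iv|^2/(1-r^2)$. The conditional family thus satisfies (4) with $4\kappa/3$. By Lemma 2, the conditional probability of no acceptance in $T_b$ is at most $Ce^{-5b}$.

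Using (15) for $|w|^2>G$, all these indices $j$ together contribute at most
$$C|T_{2b}|\big(\bar qp\,e^{-5b}+(\bar qp)^3\big)\le C\bar q\,(e^{-3b}+p^2).$$

**4) Summation.** Use $b=b_0,2b_0,4b_0,\dots$ until the first value $b_*\ge\Lambda$. Resources beyond $T_{b_*}$ are reached with probability at most $C\bar q^{10}$, by Lemma 2. The part of (2) beyond $T_{b_0}$ is therefore at most
$$C\bar q\big(e^{-3b_0}+\sqrt p\log\Lambda+\bar q^9\big)=\bar q\big(Ce^{-3b_0}+o(1)\big), \tag{16}$$
where $C$ does not depend on $b_0$. The part within $T_{b_0}$ is at most $(e^{b_0}+1)\bar q$. ∎

### D. Proof of Theorem 1: The Sharp Upper Bound

Assume $K=0$. Fix $b_0$, and take any sequence of predictors and pools with $\bar q\to0$. Put $T=T_{b_0}$ and $n=|T|$. Then $np=O(1)$, $n\to\infty$ and $G=O(\log n)$.

By Lemma 1(iii) and Markov's inequality, there is $\delta\to0$ with the following property. All but $\delta n$ indices $j\in T$ satisfy $\rho_{ij}\log n\le\delta$ for all but $\delta n$ indices $i\in T$.

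Fix such a $j$ and condition on $\Pi_jZ=w$, with $|w|^2\le G$. Write $\mathbb P_w$ and $\mathbb E_w$ for the conditional law and expectation. Put
$$I=\{i<j:\rho_{ij}\log n\le\delta\},\qquad N=\sum_{i\in I}\mathbf 1_{A_i'} .$$
We claim that, uniformly in these $j$ and $w$,
$$\mathbb P_w[N=0]=e^{-|I|p}+o(1). \tag{17}$$

Fix an integer $r\ge1$. Consider window $j$ together with $s\le2r$ distinct windows in $I$, and let $\sigma$ be the sum of their pairwise canonical correlations. After whitening each window, their joint covariance differs from the identity by at most $\sigma$ in operator norm.

If $\sigma\le1/2$, the Gaussian density formula compares the joint density with the product of the marginals. On the product of the balls of radius $\sqrt G$, their ratio lies between $e^{-C_r\sigma\log n}$ and $e^{C_r\sigma\log n}$, for some $C_r\ge1$.

Let $c=4r^2C_r$, and call distinct $i,i'$ *close* if $\rho_{ii'}>1/(4c)$. The graph of close pairs has bounded degree. Let $N_s$ count the ordered $s$-tuples of distinct indices in $I$ that contain no close pair and whose events $A_i'$ all occur.

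There are $|I|^s+O(n^{s-1})$ eligible tuples. For large $n$ the density comparison applies to each. It shows that the conditional probability that all events of a tuple occur is $p^s$, up to relative error at most
$$o(1)+2\sum_{\text{pairs }i,i'\text{ in the tuple}}\big(e^{c\rho_{ii'}\log n}-1\big).$$
Summing and using (6), we get
$$\mathbb E_wN_s=(|I|p)^s+o(1),\qquad s\le2r. \tag{18}$$

Color the graph of close pairs with boundedly many colors. Within each class, (18) bounds the factorial moments of the count up to order $2r$. Hence $\mathbb E_wN^{2r}=O(1)$.

Under $\mathbb P_w$, each $A_i'$ with $i\in I$ has probability at most $2p$. Two distinct windows in $I$ have conditional canonical correlation at most $\rho_*+o(1)$. By (9), (10) and (A3), the probability that both events of some close pair occur is at most
$$Cn(2p)^{2/(1+\rho_*+o(1))}=o(1).$$
Outside that event, $N(N-1)\cdots(N-r+1)=N_r$. By Cauchy–Schwarz, the $r$th factorial moment of $N$ is therefore $(|I|p)^r+o(1)$.

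Along every subsequence on which $|I|p$ converges, the method of moments gives a Poisson limit. Since the sequence and the choices of $j,w$ were arbitrary, (17) follows.

As $|I|\ge j-1-\delta n$, the part of (2) within $T$ is at most
$$\bar qp\sum_{j\le n}\big(e^{-(j-1)p}+o(1)\big)+\delta n\bar qp+Cn(\bar qp)^3\le(1+o(1))\bar q .$$
Add (16) and then let $b_0\to\infty$. ∎

### E. Proof of Theorem 1: The Lower Bounds

We construct an acceptance set with a reliable part and an uninformative part. The reliable part makes the calibrated score small, while correlation delays its appearance in the scan.

**1) The reliable part.** By (A2), the real linear functionals of the history that are uncorrelated with the future form a proper subspace. Choose a basis of $2k$ unit-variance functionals outside it. Each such functional $\xi$ is correlated with a future coordinate, and outage bounds every future coordinate. Hence
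$$\mathbb P\big[O_j\,\big|\,|\xi(X_j)|\ge u\big]\to0\quad\text{as }u\to\infty. \tag{19}$$

Let $\theta\ge0$ be zero or less than the value of $\kappa_\infty$ for the samples $h_j(0)$. There are arbitrarily large sets $T$ and unit vectors $v$ with $|\Pi_{j,0}v|^2\ge\theta/\log|T|$ on $T$. Let $Y$ be the standard Gaussian variable represented by $v$.

By equivalence of norms and pigeonholing, there are one basis functional $\xi$ and a pool of $n\ge|T|/(2k)$ resources on which
$$\xi_j=\xi(X_j),\qquad r_j=\mathbb E[\xi_jY],\qquad |r_j|\ge c_1\sqrt{\theta/\log|T|}.$$
Here $c_1>0$ depends only on the basis.

Fix $m>0$. Put $\pi=m/n$ and choose $u$ with $\mathbb P[|\xi_j|\ge u]=\pi$. Since $u^2\sim2\log n$, for large $n$ we have $|r_j|u\ge\mu:=c_1\sqrt\theta$. We may always take $\mu=0$. We may take some $\mu>0$ if $K>0$, and any $\mu$ if $K=\infty$.

Let $V_j=\{|\xi_i|<u\text{ for all }i\le j\}$ and $\alpha=\mathbb P[|Y|\le\mu/4]$. We claim that
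$$\mathbb P[V_j]\ge\max\big\{(1-\pi)^j,\ \alpha(1-\pi e^{-\mu^2/8})^j\big\}. \tag{20}$$
The first bound is Šidák's inequality.

For the second, the residuals $\xi_i-r_iY$ are independent of $Y$ and have variances $1-r_i^2$. If $|Y|\le\mu/4$, then $|r_iY|\le r_i^2u/4$. It therefore suffices that each residual has modulus below $u(1-r_i^2/4)$. This is automatic when $|r_i|=1$. Otherwise,
$$\frac{1-r_i^2/4}{\sqrt{1-r_i^2}}\ge1+\frac{r_i^2}8 .$$
The normal tail satisfies $\bar\Phi(u+s)\le e^{-us}\bar\Phi(u)$ for $u,s\ge0$, so each residual fails with probability at most $\pi e^{-\mu^2/8}$. Šidák's inequality for the residuals proves (20).

**2) The uninformative part.** Fix $q\in(0,P)$ and $\varepsilon\in(0,1/2)$, and put $\beta=(1-2\varepsilon)q\pi/P$. Take $n$ large enough that the probability in (19) is at most $\varepsilon q$.

Partition history space into small cubes. Form a random set $B$ by including each cube independently with probability $\beta$, and let
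$$A=\{|\xi|\ge u\}\cup B .$$

Let the mesh tend to zero with $n$ fixed. As a function of $B$, the probability $\mathbb P[X_j\in B,\ O_j]$ has mean $\beta P$ and variance tending to zero. With probability tending to one, therefore,
$$\mathbb P[X_j\in A,\ O_j]\le q\pi\le q\,\mathbb P[X_j\in A].$$
For such $B$, define $Q=\mathbb P[O_j\mid X_j\in A]$ on $A$ and $Q=\mathbb P[O_j\mid X_j\notin A]$ elsewhere. This predictor is perfectly calibrated. Since $q<P$, its acceptance set is exactly $A$.

By (A3), the $n$ histories are almost surely distinct, so they lie in different cubes with probability tending to one. Given a channel realization with that property, their indicators of membership in $B$ are independent Bernoulli variables with parameter $\beta$.

Resource $j$ is selected whenever $V_{j-1}$ holds and $X_j$ is the first history in $B$. Averaging over $B$ and letting the mesh vanish gives
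$$W(q)\ge\sum_{j=1}^n\beta(1-\beta)^{j-1}\,\mathbb P[V_{j-1}\cap O_j]. \tag{21}$$

**3) The case $K=\infty$.** We have $\mathbb P[V_{j-1}\cap O_j]\ge P-\mathbb P[V_n^c]$. With $m$ fixed, (20) makes $\mathbb P[V_n^c]$ arbitrarily small as $\mu\to\infty$. Hence
$$W(q)\ge\big(1-e^{-(1-2\varepsilon)qm/P}\big)P.$$
Letting $m\to\infty$ proves (c).

**4) The case $K<\infty$.** The maximal correlation inequality gives $|\operatorname{Cov}(\mathbf 1_{O_i},\mathbf 1_{O_j})|\le\rho_{ij}$. By Lemma 1, every partial sum $\sum_{i\le j}(\mathbf 1_{O_i}-P)$ is $o(n)$ in $L^2$, uniformly for $j\le n$. The increments are bounded, so a fixed grid of values of $j/n$, subsequently refined, shows that the largest absolute partial sum is $o(n)$ in $L^1$.

Since the $V_j$ decrease, $\sum_{j\le n}\mathbf 1_{V_{j-1}}(\mathbf 1_{O_j}-P)$ is one of these partial sums. Thus
$$\sum_{j\le n}\mathbb P[V_{j-1}\cap O_j]=P\sum_{j\le n}\mathbb P[V_{j-1}]+o(n).$$

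Insert this and (20) into (21), using $(1-\beta)^{j-1}\ge1-qm/P$. Let $n\to\infty$, then $q\to0$, and finally $m\to\infty$ and $\varepsilon\to0$. We obtain
$$\liminf_{q\to0}\frac{W(q)}q\ge\int_0^\infty\max\Big\{e^{-s},\ \alpha\exp\big(-se^{-\mu^2/8}\big)\Big\}\,ds .$$
The integral equals one for $\mu=0$ and exceeds one for $\mu>0$. This completes (a) and (b). ∎

### F. Proof of Theorem 2

If condition 1 holds, Lemma 1(i) gives (4). Apply Lemma 2 to longer and longer segments starting at a fixed index. Almost surely some event occurs after that index, which proves condition 2.

If condition 1 fails, then $\kappa_\infty=\infty$. This remains true after deleting finitely many indices. We can therefore choose disjoint finite sets $T_s$ and unit vectors $v_s$ with $\min_{T_s}|\Pi_jv_s|^2\log|T_s|$ tending to infinity as fast as we wish.

For $j\in T_s$, let $\xi_j$ be the standard Gaussian variable along $\Pi_jv_s$; it is a function of $Y_j$. Choose $u_s$ with $\mathbb P[|\xi_j|\ge u_s]=1/|T_s|$. The probabilities of these events sum to one in each block, so their total diverges.

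The proof of (20), with $m=1$, uses only joint Gaussianity. It lets us choose the blocks so that the probability of any occurrence in $T_s$ is at most $2^{-s}$. Use empty target sets outside the blocks. By the first Borel–Cantelli lemma, almost surely only finitely many events occur, so condition 2 fails. ∎
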